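# A SHORT PROOF OF THE ORACLE INEQUALITY FOR CONFORMAL ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal predictor that is trained, selected, and refitted can be analyzed through one nonrandom score per candidate. We use this observation to give an elementary proof of the oracle inequality for RouteCP (Anonymous, 2027, Theorem 4.1). A single finite partition and an inequality for two real numbers place every fitted score near its population counterpart. Monotonicity between two fixed thresholds then controls population risk, validation set size, and validation coverage together. The argument needs no chaining, fixed-point analysis, or concentration theorem for suprema, and the only result quoted is Hoeffding's inequality. It recovers the original bound and shows that the additive source/transport term can be omitted.

## 1 INTRODUCTION

An efficiency bound for a conformal procedure must follow several random objects. In RouteCP (Anonymous, 2027; henceforth *the source paper*), each candidate router is fitted on training data, thresholded on some validation folds, and evaluated on another. The winner is then fitted again on data that helped select it. The main theorem of the source paper says that the resulting prediction sets are nearly as small as the best in any candidate class. Its proof, the only one we know, treats training by localized chaining, concentration, and a fixed-point argument, with the details left to textbooks. Selection requires a further analysis through the Dvoretzky–Kiefer–Wolfowitz inequality. We ask *how much of this machinery the theorem needs.*

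Fast learning rates are usually obtained by localization (Bartlett et al., 2005), but they also follow from covers at one scale (Lee et al., 1996) and from offset or shifted symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2016). The closest antecedent of our training argument is Grünwald et al. (2021). Up to constants, our inequality (A.3) is their main technical lemma, and the idea of placing a quadratic correction on the ghost sample alone is theirs. Splitting a top-$q$ class by its support patterns appears in the source paper and in Ghosh et al. (2026). For conformal sets, nestedness (Gupta et al., 2019) and quantile regularity underlie the size bounds of Yang and Kuchibhotla (2021) and Le Bars and Humbert (2025). Locating a sample quantile by testing two fixed thresholds is classical (Serfling, 1980, Section 2.3).

We organize these ideas around each candidate's *anchor*, the score that minimizes its population training objective. The training fit, the refit, the validation estimate, and the class oracle are all compared directly with the anchor. All four give the same set size up to the claimed error, and the oracle inequality follows in one line.

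This yields three simplifications. First, a short exponential-moment calculation, proved in full, replaces the empirical-process theory. Second, one deterministic lemma serves for both risk stability and validation, and it asks for no density of any fitted score. Third, the transport decomposition disappears, because the fit and its comparator belong to the same class. Appendix A contains the assumptions and the complete proof.

## 2 LOCAL EXPERT ROUTING AND CONFORMAL RISK

Let $P$ be the target law of $(X,Y)\in\mathcal X\times[C]$. We condition on the source samples, so the $M$ experts $h_e$ are fixed. A model $\theta$ consists of a backbone $h_0$, affine transports $T_e$, router logits $r_e$, a head $g$, and a fixed number of scalars such as $\gamma$ and $\eta$ below. The support $I(x)$ indexes the largest router logits, up to a routing budget, and $\pi(x)$ is their softmax at temperature $\tau$. With $\bar h_e=\mathrm{LN}(T_eh_e)$, where LN is layer normalization,

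$$z(x)=h_0(x)+\gamma\sum_{e\in I(x)}\pi_e(x)\bar h_e(x),\qquad f(x)=g(z(x)).$$

The model also determines a nonconformity score $V=V_\theta$. The default is $V(x,c)=\{1-p_c(x)\}\{1+\eta d(x)\}$, where $p=\mathrm{softmax}(f)$ and $d^2=\frac12\sum_{e,j}\pi_e\pi_j\|\bar h_e-\bar h_j\|_2^2$. Scores are measured in the norm $\|\cdot\|$ of $L_2(P\times\mathrm{Unif}[C])$.

Each score has a nondecreasing *coverage curve* and *size curve*,

$$F_V(t)=P\{V(X,Y)\le t\},\qquad G_V(t)=\sum_{c=1}^CP\{V(X,c)\le t\}.$$

Its population threshold is $t_\alpha(V)=\inf\{t:F_V(t)\ge1-\alpha\}$. Its population coverage is $F_V(t_\alpha(V))$, and its conformal risk is $\mathcal R_\alpha(V)=G_V(t_\alpha(V))$.

## 3 TRAINING, SELECTION, AND REFITTING

A finite grid $\Lambda$ indexes model classes $\mathcal H_\lambda$ with routing budgets $q_\lambda\le M$. Candidate $\lambda$ approximately minimizes the average of its loss $\ell_\theta$ over $n_{\rm tr}$ training observations and returns a score $\hat V_\lambda$.

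The $n_{\rm val}$ validation observations are divided into a fixed number of folds, at least two, of comparable sizes. Each fold is evaluated at the empirical score quantile of the $m$ observations outside it. The quantile level may be $1-\alpha$ or $\lceil(m+1)(1-\alpha)\rceil/m$. Averaging over folds gives a validation coverage and a mean set size $\hat R_\lambda$. A candidate is feasible if its validation coverage is at least $1-\alpha-\epsilon_{\rm sel}$ and its mean computation cost is within budget. The selected $\hat\lambda$ minimizes $\hat R_\lambda$ over feasible candidates, and is arbitrary if there are none.

Let $\bar V_\lambda$ be the score obtained by refitting candidate $\lambda$ on both samples. The theorem concerns $\hat V^{\rm pre}=\bar V_{\hat\lambda}$, before the later certification and calibration stages of RouteCP.

## 4 THEORETICAL PROPERTIES

Write $q=\max_\lambda q_\lambda$. For the router entropy parameters $V_r\ge1$ and $A\ge e$, define

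$$D(s)=q\log(eM/q)+V_r\log(As),\qquad s\ge1.$$

Let $R^\star=\min_\lambda\inf_{\theta\in\mathcal H_\lambda}\mathcal R_\alpha(V_\theta)$. Let $f_0^\star$ be the unrestricted target logit and $V_0$ its score. The approximation error $\mathcal A(\Pi_{q_\lambda})$ is the infimum of $\|f-f_0^\star\|_{L_2(P)}$ over the routed logits of candidate $\lambda$.

**Theorem 4.1.** *Under Assumptions 1–5 in Appendix A, there is a constant $K$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R_\alpha(\hat V^{\rm pre})-R^\star\le K\Delta,\tag{4.1}$$

*where*

$$\Delta=\underbrace{\sqrt{\frac{D(n_{\rm tr})+\log(|\Lambda|/\delta)}{n_{\rm tr}}}}_{\text{training}}+\underbrace{\sqrt{\frac{\log(|\Lambda|/\delta)}{n_{\rm val}}}}_{\text{selection}}+\varepsilon_{\rm opt}+\varepsilon_{\rm smooth}.$$

*When the unrestricted oracle is the comparator (Assumption 6), on the same event,*

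$$\mathcal R_\alpha(\hat V^{\rm pre})-\mathcal R_\alpha(V_0)\le K\{\Delta+\mathcal A(\Pi_{q_{\hat\lambda}})\}.\tag{4.2}$$

The source paper states these bounds with $\Delta+\varepsilon_T$ in place of $\Delta$, where $\varepsilon_T\ge0$ measures source and transport error. Its theorem therefore follows. The constant $K$ depends only on $C$, the fold design, and the constants in the assumptions, and there is no lower limit on either sample size. Several conventions appear only inside the original proof. We include them in the assumptions and list them in Appendix A.3.

## 5 CONCLUDING REMARKS

Two features make an elementary proof possible. The stated rate already contains $\log n_{\rm tr}$, so one cover of polynomially small radius loses nothing. Prediction sets are nested in the threshold, so their behavior at two points controls every threshold in between. The routing architecture enters only through the count of cells in Lemma A.2, and the argument applies to any other architecture with such a count.

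## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

The symbols $\lesssim$ and $O(\cdot)$ hide constants with the same dependence as $K$, uniformly over $\Lambda$. As usual, suprema are taken to be measurable. We quote one result (Hoeffding, 1963): an average of $m$ independent variables with values in an interval of length $b$ differs from its mean by more than $s$ with probability at most $2\exp(-2ms^2/b^2)$.

### A.1 REGULARITY CONDITIONS AND AUXILIARY BOUNDS

**Assumption 1** (source Assumption 1). *The training and validation observations are i.i.d. from $P$ and independent of the source samples.*

**Assumption 2** (source Assumption 2). *Aligned experts, logits, scores, and scalar parameters are bounded, $\tau\ge\tau_{\min}>0$, and LN and the heads are uniformly Lipschitz. Each candidate realizes at most $e^{O(D(n))}$ support patterns $(I(x_1),\dots,I(x_n))$ on any $n$ inputs. For every empirical measure $Q$ and $0<\epsilon\le1$, each of its four component classes*

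$$x\mapsto h_0(x),\qquad(x,e)\mapsto r_e(x),\qquad(x,e)\mapsto T_eh_e(x),\qquad z\mapsto g(z)$$

*is covered by $e^{O(D(1/\epsilon))}$ balls of radius $\epsilon$ in $L_2(Q)$.*

The original entropy and growth bounds imply these, since $q\log(eM/q)$ increases on $[1,M]$. The next condition describes the learner near the minimizer $\theta_\lambda^\circ$ of $P\ell_\theta$ over $\mathcal H_\lambda$. Its score $V_\lambda^\circ$ is the anchor, and $\psi_\theta=\ell_\theta-\ell_{\theta_\lambda^\circ}$ is the excess loss.

**Assumption 3** (source Assumption 4). *On a nonrandom neighborhood $\mathcal U_\lambda\subseteq\mathcal H_\lambda$ of $\theta_\lambda^\circ$,*

$$\|V_\theta-V_\lambda^\circ\|^2\lesssim P\psi_\theta,\qquad\mathrm{Var}_P(\psi_\theta)\lesssim P\psi_\theta,\tag{A.1}$$

$$\|F_{V_\theta}-F_{V_\lambda^\circ}\|_\infty+\|G_{V_\theta}-G_{V_\lambda^\circ}\|_\infty\lesssim\|V_\theta-V_\lambda^\circ\|.\tag{A.2}$$

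*The loss is bounded there. For a fixed observation and support, it is uniformly Lipschitz in the scalars and the values $h_0(x)$, $f(x)$, and $(r_e(x),\bar h_e(x))_{e\in I(x)}$, with the maximum norm over $e$.*

*The neighborhood contains the empirical minimizers and returned fits for both training and refitting. Each returned score is within $\varepsilon_{\rm opt}$ of the score of its empirical minimizer. The neighborhood also contains a conformal-risk minimizer over $\mathcal H_\lambda$, or a minimizing sequence, whose scores $V_\lambda^\star$ are within $\varepsilon_{\rm smooth}$ of $V_\lambda^\circ$.*

Any Lipschitz function of the logits and default scores has the required Lipschitz property. Indeed, moving each active router logit by at most $\epsilon$ multiplies every $\pi_e$, and hence $d$, by a factor in $[e^{-2\epsilon/\tau},e^{2\epsilon/\tau}]$. For fixed $\pi$, the quantity $d$ is a seminorm in $(\bar h_e)_e$ bounded by $\max_e\|\bar h_e\|_2$. Thus $\pi$ (in $\ell_1$), $z$, $d$, and $V$ are Lipschitz on a fixed support.

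**Assumption 4** (source Assumption 5). *Every anchor is regular. Here a score $V$ is called regular if, for fixed positive constants $c_-,c_+,L_{\rm set},\nu$, the variable $V(X,Y)$ has a density in $[c_-,c_+]$ within distance $\nu$ of $t_\alpha(V)$, and*

$$\sum_{c=1}^CP\{|V(X,c)-t_\alpha(V)|\le s\}\le L_{\rm set}\,s,\qquad0<s\le\nu.$$

**Assumption 5** (source Assumption 6). *Computation costs are bounded. For a candidate $\lambda^\star$ attaining the minimum over $\Lambda$ in $R^\star$, the population coverage and the population cost of its fitted model meet the two feasibility constraints with a fixed positive slack.*

The coverage in Assumption 5 may be that of $V_{\lambda^\star}^\star$ or of $\hat V_{\lambda^\star}$; the proof handles both. The final condition is used only for (4.2).

**Assumption 6** (the unrestricted comparator). *The score $V_0$ is regular, and (A.2) holds near $V_0$ with $V_0$ in place of the anchor. Each routed logit $f$ of a candidate has an admissible score $V$ with $\|V-V_0\|\lesssim\|f-f_0^\star\|_{L_2(P)}$.*

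Our first lemma allows a threshold to be computed from one distribution and evaluated under another. For a regular score $V$ and $0<\rho\le c_-\nu/3$, put

$$t^\pm=t_\alpha(V)\pm3\rho/c_-.$$

Call a pair $(F,G)$ of nondecreasing functions *$\rho$-close to $V$* if $|F-F_V|\le\rho$ and $|G-G_V|\le\rho$ at the two points $t^\pm$.

**Lemma A.1.** *Let $(F_1,G_1)$ and $(F_2,G_2)$ be $\rho$-close to a regular score $V$. If $|\beta-(1-\alpha)|\le\rho$ and $t=\inf\{s:F_1(s)\ge\beta\}$, then*

$$F_2(t)=1-\alpha+O(\rho),\qquad G_2(t)=\mathcal R_\alpha(V)+O(\rho).$$

*Proof.* By continuity, $F_V(t_\alpha(V))=1-\alpha$. The lower density bound gives

$$F_1(t^-)\le1-\alpha-2\rho<\beta<1-\alpha+2\rho\le F_1(t^+),$$

so $t^-\le t\le t^+$. At both endpoints, $F_2$ is within $(1+3c_+/c_-)\rho$ of $1-\alpha$, and $G_2$ is within $(1+3L_{\rm set}/c_-)\rho$ of $\mathcal R_\alpha(V)$. Monotonicity gives the same bounds at $t$. □

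The second lemma counts the models that a finite sample can distinguish.

**Lemma A.2.** *Suppose Assumptions 2–3 hold and $n\ge q$. Given any $2n$ observations, $\mathcal U_\lambda$ can be partitioned into $e^{O(D(n))}$ cells so that losses in the same cell differ by $O(1/n)$ at each observation.*

*Proof.* If $Q$ is uniform on at most $2n^2$ points, two functions in an $L_2(Q)$ ball of radius $n^{-2}$ differ by at most $2\sqrt{2n^2}\,n^{-2}<3/n$ at each point. Since $D(n^2)\le2D(n)$, each component class is covered by $e^{O(D(n))}$ such balls.

First partition the models by their support patterns on the inputs $x_1,\dots,x_{2n}$. There are $e^{O(D(n))}$ patterns, because $D(2n)\le2D(n)$. Each pattern has at most $2nq\le2n^2$ active pairs $(x_i,e)$. Refine its cell using the balls above for the backbone on the inputs, and for the router logits and transported experts on the active pairs. Also divide each scalar range into intervals of length $1/n$. In each resulting cell, every model has $z(x_i)$ within $O(1/n)$ of the value $z_i$ of one chosen member.

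Refine once more using the balls for the head on $z_1,\dots,z_{2n}$. Since the heads are Lipschitz, the values $f(x_i)$ now agree within $O(1/n)$ in each cell, and so do the losses. We made a fixed number of refinements, each multiplying the count by at most $e^{O(D(n))}$. □

### A.2 FAST RATE AND ORACLE INEQUALITY PROOFS

The next lemma replaces localization. It combines a finite partition with the ghost-sample inequality of Grünwald et al. (2021), which we verify by the symmetric splitting used in offset symmetrization.

**Lemma A.3.** *Let $\Psi$ be a class of functions with $|\psi|\le B$ and $P\psi^2\le B\,P\psi$. Suppose that, for any $2n$ points, $\Psi$ has a partition into at most $N$ cells within which functions differ by at most $B/n$ at each point. If $Z_1,\dots,Z_n$ are i.i.d. from $P$ and a data-dependent $\hat\psi\in\Psi$ satisfies $\sum_i\hat\psi(Z_i)\le0$, then, with probability at least $1-\delta$,*

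$$P\hat\psi\le\frac{16B\log(2N/\delta)}{n}.$$

*Proof.* Rescale to $u=\psi/(8B)$, so that $|u|\le1/8$ and $4Pu^2\le Pu/2$. Take an independent sample $Z_1',\dots,Z_n'$ from $P$ and set

$$S(u)=\sum_{i=1}^n\{u(Z_i')-4u(Z_i')^2-u(Z_i)\}.$$

The mean of $S(\hat u)$ over the new sample is at least $nP\hat u/2$. Jensen's inequality therefore gives

$$\mathbb E\exp\{nP\hat\psi/(16B)\}\le\mathbb E\sup_ue^{S(u)}.$$

By Markov's inequality, it suffices to bound the right side by $2N$.

Exchange each pair $(Z_i,Z_i')$ independently with probability $1/2$. This preserves the joint law, so we may fix the $2n$ points, take their partition, and average over the exchanges alone. The map $s\mapsto s-4s^2$ is $2$-Lipschitz on $[-1/8,1/8]$. Hence $S$ varies by at most $3/8$ within a cell, whichever exchanges are made. Choosing one $u_j$ from each cell gives

$$\sup_ue^{S(u)}\le2\sum_je^{S(u_j)}.$$

The average of $e^{S(u_j)}$ is a product of $n$ factors, one for each pair. Let $a,b$ be the values of $u_j$ on a pair, and put $\phi(s)=s-2s^2$. The corresponding factor is

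$$\tfrac12\big(e^{b-4b^2-a}+e^{a-4a^2-b}\big)=e^{-2a^2-2b^2}\cosh\{\phi(b)-\phi(a)\}\le1,\tag{A.3}$$

because $\cosh w\le e^{w^2/2}$ and

$$\tfrac12\{\phi(b)-\phi(a)\}^2\le\phi(a)^2+\phi(b)^2\le\tfrac{25}{16}(a^2+b^2).$$

Each $e^{S(u_j)}$ thus has average at most one, which gives the bound $2N$. □

*Proof of Theorem 4.1.* Risks lie in $[0,C]$. By enlarging $K$, we may assume that $\Delta$ is below a sufficiently small constant. In particular, $q\le D(n_{\rm tr})\le n_{\rm tr}$. Write $R_\lambda^\circ=\mathcal R_\alpha(V_\lambda^\circ)$.

*Training and refitting.* On $\mathcal U_\lambda$, boundedness and (A.1) give $P\psi_\theta\ge0$ and

$$P\psi_\theta^2=\mathrm{Var}_P(\psi_\theta)+(P\psi_\theta)^2\lesssim P\psi_\theta.$$

An empirical minimizer has nonpositive empirical excess loss. By Lemma A.2, Lemma A.3 therefore applies with constant $B$ and $\log N\lesssim D(n)$. Use it with failure probability $\delta/(4|\Lambda|)$ for each $\lambda$ and each $n\in\{n_{\rm tr},n_{\rm tr}+n_{\rm val}\}$. Since $D(n)/n$ decreases, all these minimizers have population excess loss $O(\Delta^2)$ with probability at least $1-\delta/2$. On this event, (A.1) and the two tolerances in Assumption 3 give

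$$\|V-V_\lambda^\circ\|\lesssim\Delta\qquad\text{for all }\lambda\text{ and }V\in\{\hat V_\lambda,\bar V_\lambda,V_\lambda^\star\}.$$

Set $\rho=L\Delta$, where $L$ is a large constant fixed before the smallness requirement on $\Delta$. By (A.2), the population curves of these scores are uniformly within $\rho/2$ of those of their anchor. Lemma A.1, with both pairs equal to $(F_V,G_V)$, shows that each has population coverage $1-\alpha+O(\Delta)$ and

$$\mathcal R_\alpha(V)=R_\lambda^\circ+O(\Delta).\tag{A.4}$$

In particular, $R^\star=R_{\lambda^\star}^\circ+O(\Delta)$, after passing to the limit along a minimizing sequence if necessary. This proves (4.1) when $|\Lambda|=1$.

*Selection.* Suppose $|\Lambda|\ge2$, and condition on the training fits. For each candidate, consider the empirical coverage and size curves of $\hat V_\lambda$ on every fold and every fold complement. Evaluate them only at the two nonrandom points $t^\pm$ of its anchor. Together with the mean cost of $\lambda^\star$, these are $O(|\Lambda|)$ averages, each of at least a constant multiple of $n_{\rm val}$ bounded i.i.d. variables. By Hoeffding's inequality, the probability that any differs from its mean by more than $\rho/2$ is at most

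$$K_1|\Lambda|e^{-k_1n_{\rm val}\rho^2}\le K_1|\Lambda|(\delta/|\Lambda|)^{k_1L^2}\le\delta/2.$$

Here $K_1,k_1>0$ do not depend on $L$, and the last step holds for large $L$ because $\delta/|\Lambda|\le1/2$.

With total probability at least $1-\delta$, therefore, (A.4) holds and all these empirical pairs are $\rho$-close to their anchors. The quantile level differs from $1-\alpha$ by at most $2/m\lesssim\Delta^2$, which is at most $\rho$ for large $L$. Apply Lemma A.1 with a fold complement as the first pair and its fold as the second. Averaging over folds, every candidate has validation coverage $1-\alpha+O(\Delta)$ and

$$\hat R_\lambda=R_\lambda^\circ+O(\Delta).\tag{A.5}$$

The validation coverage and cost of $\lambda^\star$ are thus within $O(\Delta)$ of their population values. Since $\Delta$ is small, Assumption 5 makes $\lambda^\star$ feasible. Now (A.4), (A.5), and the selection rule give

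$$\mathcal R_\alpha(\bar V_{\hat\lambda})=\hat R_{\hat\lambda}+O(\Delta)\le\hat R_{\lambda^\star}+O(\Delta)=R^\star+O(\Delta),$$

which is (4.1).

*Misspecification.* Fix $\lambda$ and $a>\mathcal A(\Pi_{q_\lambda})$. Assumption 6 supplies an admissible score $V$ with $\|V-V_0\|\lesssim a$. If $a$ is small, its curves are uniformly within $O(a)$ of those of $V_0$, and Lemma A.1 gives

$$R^\star\le\mathcal R_\alpha(V)\le\mathcal R_\alpha(V_0)+O(a).$$

Otherwise the same bound holds because risks are at most $C$. Let $a\downarrow\mathcal A(\Pi_{q_\lambda})$. The resulting inequality is deterministic and holds for every $\lambda$, hence for $\hat\lambda$. Adding it to (4.1) proves (4.2). □

### A.3 SCOPE OF THE GUARANTEE

Our assumptions spell out four conventions that the source paper uses in its proofs.

1. **Loss and entropy.** The proof of its Lemma A.3 treats the training objective as an average of per-observation losses. It also takes the head and score maps to be Lipschitz and absorbs the backbone, transport, and head entropies into the constant. We do the same. The implemented objective includes batch-level penalties, and neither paper verifies the assumptions for that implementation.

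2. **Locality.** The same proof applies the local conditions to the empirical minimizers, so we state that these lie in $\mathcal U_\lambda$. This is automatic if the loss is bounded and Lipschitz throughout $\mathcal H_\lambda$, and the excess objective is bounded away from zero outside a score ball of fixed radius on which (A.1)–(A.2) hold. Outside that ball, their left sides are bounded above and their right sides are bounded away from zero, so one may take $\mathcal U_\lambda=\mathcal H_\lambda$.

3. **Cost.** The proof of its Lemma A.4 uses bounded costs and applies the feasibility slack to the fitted candidate, as in Assumption 5. It also applies the density and margin conditions to fitted scores, which our proof does not require.

4. **The unrestricted comparator.** Its misspecification step uses Lipschitz propagation from logits to scores and applies its stability lemma at $V_0$. Assumption 6 lists the hypotheses of that step. Regularity alone would not justify it. For example, lower $V_0$ to $t_\alpha(V_0)$ wherever it exceeds that value by at most $w\le\nu$. The score moves by $O(w^{3/2})$ and the threshold is unchanged, but the risk rises by at least $c_-w$.

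Finally, no transport term arises because the transports are among the parameters optimized in $\mathcal H_\lambda$, and the original theorem places both the fit and the comparator in these classes. The quality of the experts is already reflected in $R^\star$ and $\mathcal A(\Pi_{q_\lambda})$. If one charges the returned scores a further perturbation of order $\varepsilon_T$, as the source paper does, the same proof with $\varepsilon_{\rm opt}+O(\varepsilon_T)$ in place of $\varepsilon_{\rm opt}$ gives its displayed bound.
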